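# A Short Proof of Convergence for Stochastic Vector Quantization with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Mavridis and Baras says that stochastic vector quantization with a Bregman divergence tends almost surely to a local minimizer of the distortion, provided it returns infinitely often to a compact part of that minimizer's domain of attraction. We prove it from Taylor's inequality and monotone convergence, for data distributions that may have atoms. The proof needs no martingale convergence theorem, no comparison of the iterates with a flow, and no continuity of the mean field. For learning vector quantization, we prove convergence with a fixed number of prototypes and show that the accompanying claim of Bayes optimality is false as stated.

*Keywords:* vector quantization, Bregman divergences, almost sure convergence

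## 1. INTRODUCTION

Stochastic vector quantization (VQ) summarizes a data stream by $k$ prototypes, moving the nearest one after each observation. Learning vector quantization (LVQ) labels the prototypes and reverses the move when the label is wrong (Kohonen, 1995). Bregman divergences are natural measures of nearness here, because they make the mean of a cell its best representative (Banerjee et al., 2005).

Mavridis and Baras (2020), cited below as MB, analyze both algorithms. Our main subject is their Theorem 3, on VQ. Their proof invokes the o.d.e. method (Borkar, 2009) and a form of the lemma of Kushner and Clark (1978), and it relies on the mean field being Lipschitz. That property can fail even for the squared Euclidean distance and a bounded density (Patra, 2011, Remark 2.1).

The closest earlier argument is that of Pagès (1998) for the Euclidean case, summarized by Patra (2011). It combines differentiability of the distortion at distinct prototypes, almost sure convergence of the noise series, and the "G-lemma" of Fort and Pagès (1996). Dasgupta et al. (2022) treat Euclidean algorithms with random stepsizes, using a density, a quadratic upper bound, supermartingale convergence and a Borel–Cantelli argument. For general stochastic gradient descent, the theorem of Bertsekas and Tsitsiklis (2000) has shorter proofs (Orabona, 2020; Li and Milzarek, 2022), and Patel (2020) avoids martingale arguments, but these works concern smooth objectives. Nonsmooth objectives are usually handled through differential inclusions (Benaïm et al., 2005; Davis et al., 2020).

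We keep two ideas from this literature: the quadratic upper bound with its standard telescoping sum, and Pagès's use of the lower limit of the norm of the mean field. One estimate replaces the rest. *In a ball where the mean field stays away from zero, both the time spent and the distance travelled have finite expectation.* The distance includes the noise, so the noise never has to be averaged out. The resulting Step 3 below is a martingale-free relative of the G-lemma, and of a lemma on real sequences of Alber et al. (1998).

Section 2 fixes the definitions, and Section 3 contains the whole proof of the VQ theorem. Section 4 separates the true and false parts of MB's Theorem 4, on LVQ. Sections 5 and 6 give remarks and a summary.

## 2. PRELIMINARIES

### 2.1 Bregman Divergences

Let $S\subseteq\mathbb R^d$ be closed and convex, and let $\phi$ be strictly convex and $C^2$ on an open convex set containing $S$. Closedness is harmless: MB take $\phi$ to be $C^2$ on $\mathbb R^d$, so their bounds extend to the closure of $S$.

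**Definition 1.** *The Bregman divergence of $\phi$ and its gradient in the second argument are*

$$d_\phi(x,m)=\phi(x)-\phi(m)-\langle\nabla\phi(m),x-m\rangle,\qquad g(x,m)=\nabla^2\phi(m)(m-x).$$

By strict convexity, $d_\phi(x,m)>0$ unless $x=m$.

### 2.2 Stochastic Approximation

Throughout, the initial point is fixed and the stepsizes are positive numbers with

$$\sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty. \tag{1}$$

We use no theorem from stochastic approximation, only the notion of a domain of attraction. Write $B(p,r)$ for an open ball in $S^k$, and let $\theta:S^k\to\mathbb R^{dk}$ be bounded on bounded sets. Since $\theta$ may be discontinuous, we use Krasovskii's standard notion of solution. For continuous $\theta$, and so in the setting MB have in mind, it is the classical notion.

**Definition 2.** *A solution of $\dot z=\theta(z)$ is a locally Lipschitz curve $z:[0,\infty)\to S^k$ such that, for almost every $s$,*

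$$\dot z(s)\in\overline{\operatorname{conv}}\;\theta\big(B(z(s),\varepsilon)\big)\quad\text{for all }\varepsilon>0. \tag{2}$$

*The domain of attraction $D^*$ of $\mu^*$ consists of the points from which a solution exists and every solution tends to $\mu^*$. The point $\mu^*$ is attracting if $D^*$ is a neighborhood of it in $S^k$. It is asymptotically stable if also, for each $\varepsilon>0$, solutions starting close enough to $\mu^*$ stay within $\varepsilon$ of it.*

Define

$$Z=\Big\{p\in S^k:\ \inf_{B(p,\varepsilon)}\|\theta\|=0\ \text{ for all }\varepsilon>0\Big\},$$

which is the zero set of $\theta$ when $\theta$ is continuous. The constant curve at any point of $Z$ is a solution, so

$$Z\cap D^*\subseteq\{\mu^*\}. \tag{3}$$

## 3. CONVERGENCE OF STOCHASTIC VECTOR QUANTIZATION

Let $X,X_1,X_2,\dots$ be independent and identically distributed in $S$.

**Problem 1.** *Minimize the distortion $J(\mu)=\mathbb E\min_h d_\phi(X,\mu_h)$ over $\mu=(\mu_1,\dots,\mu_k)\in S^k$.*

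The winner $w=w(\mu,x)$ is an index minimizing $d_\phi(x,\mu_h)$, with ties broken by any Borel rule. Let $\Theta(\mu,x)\in\mathbb R^{dk}$ equal $-g(x,\mu_w)$ in block $w$ and zero in the other blocks. The algorithm and its mean field are

$$\mu^{t+1}=\mu^t+\alpha_t\Theta(\mu^t,X_{t+1}),\qquad \theta(\mu)=\mathbb E\,\Theta(\mu,X). \tag{4}$$

As in MB, the recursion is understood to run in $S^k$, where $\Theta$ is defined. Section 5 discusses exits from $S^k$.

**Assumption 1.** *$\mathbb E\,d_\phi(X,m)<\infty$ for all $m\in S$. There is $L>0$ such that, for $m,m'\in S$ and $x$ in the support of $X$,*

$$\|g(x,m)-g(x,m')\|\le L\|m-m'\|,\qquad \|g(x,m)\|^2\le 2L\big(1+d_\phi(x,m)\big).$$

MB's assumption implies this one. They require that $g(x,\cdot)$ be Lipschitz and that $\|g(x,m)\|^2\le K_0(1+\|m\|^2)$ for $x,m\in S$. If $S$ were unbounded, it would contain a ray, with direction $u$ say. Strict convexity gives a point $m$ on the ray with $\nabla^2\phi(m)u\ne0$, and then $x=m+su$ violates their bound as $s\to\infty$. So $S$ is compact, and $g$ and $d_\phi$ are bounded. The Lipschitz constant is uniform in $x$ because $g$ is affine in $x$.

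Assumption 1 also covers the squared Euclidean and Mahalanobis distances on all of $\mathbb R^d$ whenever $\mathbb E\|X\|^2<\infty$.

**Step 1: an upper bound on the distortion.** Let $\mu,\nu\in S^k$ and $w=w(\mu,X)$. Keeping the old winner and applying Taylor's inequality gives

$$\min_h d_\phi(X,\nu_h)\le d_\phi(X,\nu_w)\le d_\phi(X,\mu_w)+\langle g(X,\mu_w),\nu_w-\mu_w\rangle+\tfrac L2\|\nu-\mu\|^2 .$$

Take expectations here and in the second bound of Assumption 1:

$$J(\nu)\le J(\mu)-\langle\theta(\mu),\nu-\mu\rangle+\tfrac L2\|\nu-\mu\|^2, \tag{5}$$

$$\mathbb E\|\Theta(\mu,X)\|^2\le 2L\big(1+J(\mu)\big). \tag{6}$$

By (5) with $\mu$ fixed, $J$ is bounded on bounded sets. By (6), so are $\mathbb E\|\Theta(\cdot,X)\|$ and $\theta$.

**Step 2: telescoping.** Put $\Delta_t=\mu^{t+1}-\mu^t$ and $v_t=1+\mathbb EJ(\mu^t)$. Since $X_{t+1}$ is independent of $\mu^t$, we have $\mathbb E[\Delta_t\mid\mu^t]=\alpha_t\theta(\mu^t)$ and $\mathbb E\|\Delta_t\|^2\le2L\alpha_t^2v_t$. Thus (5) gives

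$$v_{t+1}+\alpha_t\,\mathbb E\|\theta(\mu^t)\|^2\le(1+L^2\alpha_t^2)\,v_t ,$$

with all terms finite by induction. Hence $v_t\le v_0\exp(L^2\sum_s\alpha_s^2)$ for every $t$. Summing over $t$ yields

$$\mathbb E\sum_t\alpha_t\|\theta(\mu^t)\|^2<\infty,\qquad \mathbb E\sum_t\|\Delta_t\|^2<\infty. \tag{7}$$

In particular, $\Delta_t\to0$ almost surely.

**Step 3: every cluster point lies in $Z$.** Let $p\in S^k\setminus Z$, and choose $r>0$ so that $\|\theta\|$ is bounded away from zero on $B=B(p,2r)$. By Step 1, there is a constant $C$ with $1+\mathbb E\|\Theta(\mu,X)\|\le C\|\theta(\mu)\|^2$ for $\mu\in B$. Conditioning each term on $\mu^t$ and using (7),

$$\mathbb E\sum_{t:\ \mu^t\in B}\big(\alpha_t+\|\Delta_t\|\big)\ \le\ C\,\mathbb E\sum_t\alpha_t\|\theta(\mu^t)\|^2<\infty. \tag{8}$$

So almost surely there is an $n$ such that the terms on the left with $t\ge n$ add up to less than $r$.

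Suppose $\mu^s\in B(p,r)$ for some $s\ge n$. From then on, the steps that start in $B$ have total length less than $r$, so the path never leaves $B$. But then $\sum_{t\ge s}\alpha_t<r$, contradicting (1).

Thus $B(p,r)$ is almost surely visited only finitely often. Countably many such balls cover $S^k\setminus Z$, so almost surely all cluster points of $(\mu^t)$ lie in $Z$.

**Step 4: convergence.** Let $\mu^*$ be attracting. Take a path that satisfies the conclusions of Steps 2 and 3 and visits a compact subset of $D^*$ infinitely often. It has a cluster point in $D^*$, and by (3) its only cluster point in $D^*$ is $\mu^*$.

If $\mu^t\not\to\mu^*$, choose $\varepsilon>0$ so small that the closed $\varepsilon$-ball about $\mu^*$ lies in $D^*$ and the path is outside it infinitely often. Then

$$\|\mu^t-\mu^*\|\le\varepsilon<\|\mu^{t+1}-\mu^*\|$$

for infinitely many $t$. Since $\Delta_t\to0$, there is a cluster point at distance exactly $\varepsilon$ from $\mu^*$. It lies in $D^*$, a contradiction.

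**Step 5: the limit is a local minimizer.** By (5) and the local boundedness of $\theta$, the function $J$ is locally Lipschitz. Let $z$ be a solution starting at $p\in D^*\setminus\{\mu^*\}$. Almost every $s$ satisfies (2) and is a point of differentiability of $z$ and $J\circ z$. For such an $s$ and fixed $\nu$, (5) gives

$$\langle\theta(\mu),\nu-z(s)\rangle\le J(z(s))-J(\nu)+\tfrac L2\|\nu-z(s)\|^2+o(1)$$

as $\varepsilon\to0$, uniformly in $\mu\in B(z(s),\varepsilon)$. The left side is linear in $\theta(\mu)$. By (2), the inequality therefore holds with $\dot z(s)$ in place of $\theta(\mu)$ and no error term.

Set $\nu=z(s+h)$, divide by $h$, and let $h\downarrow0$. This gives $\|\dot z(s)\|^2\le-(J\circ z)'(s)$, so

$$J(p)-J(\mu^*)\ge\int_0^\infty\|\dot z(s)\|^2\,ds>0 .$$

These five steps prove the main result.

**Theorem 1.** *Under (1) and Assumption 1, almost surely every cluster point of the sequence (4) lies in $Z$. Let $\mu^*$ be an attracting point, for instance an asymptotically stable equilibrium, with domain of attraction $D^*$. Then:*

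1. *$\mu^t\to\mu^*$ almost surely on the event that some compact subset of $D^*$ is visited infinitely often;*
2. *$\mu^*$ is the unique minimizer of $J$ on $D^*$, and hence a local solution of Problem 1.*

This contains MB's Theorem 3. Their condition $\mu^0\in D^*$ is not needed, and the iterates were not assumed bounded.

## 4. CONVERGENCE OF LEARNING VECTOR QUANTIZATION

Now let $(X,c),(X_1,c_1),\dots$ be independent and identically distributed in $S\times\{0,1\}$. Give prototype $h$ a fixed label $\ell_h\in\{0,1\}$.

**Problem 2.** *Minimize the error $\mathbb P[c\ne\ell_{w(\mu,X)}]$ over $\mu\in S^k$.*

LVQ is the recursion (4) with $\Theta$ replaced by $\tilde\Theta(\mu,x,c)$, which equals $\Theta(\mu,x)$ if $c=\ell_w$ and $-\Theta(\mu,x)$ otherwise. In this section, solutions and domains of attraction refer to its mean field $\tilde\theta$.

MB's Theorem 4 joins two assertions: that the iterates converge to a stable equilibrium, and that the limit is optimal when $k=k_t$ grows slowly to infinity. The signed loss is not a minimum over prototypes, so Step 1 does not apply. We prove the first assertion by the classical argument of Kushner and Clark (1978), for which no novelty is claimed, and then refute the second.

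Let $M_t=\tilde\Theta(\mu^t,X_{t+1},c_{t+1})-\tilde\theta(\mu^t)$. For each integer $R$, the partial sums of $\sum_t\alpha_tM_t\mathbb 1_{[\|\mu^t\|\le R]}$ form a martingale bounded in $L^2$, by (1) and (6). Hence $\sum_t\alpha_tM_t$ converges on almost every bounded path.

Fix such a path. Put $\tau_t=\sum_{i<t}\alpha_i$, and let $y(s)=\mu^t$ for $s\in[\tau_t,\tau_{t+1})$. The jumps of $y$ tend to zero, and

$$\sup_{b\ge a}\Big\|y(b)-y(a)-\int_a^b\tilde\theta(y(s))\,ds\Big\|\to0\qquad(a\to\infty).$$

The integrand is bounded. By the Arzelà–Ascoli theorem, every sequence $a_n\to\infty$ has a subsequence along which $y(a_n+\cdot)$ converges locally uniformly to a Lipschitz curve $z$. Over short intervals, the difference quotients of $z$ at $s$ are limits of averages of values of $\tilde\theta$ on $B(z(s),\varepsilon)$. So $z$ is a solution.

Let $\mu^*$ be asymptotically stable, and suppose a compact subset of $D^*$ is visited infinitely often. Taking $a_n$ among the visiting times gives $z(0)\in D^*$, so $z(s)\to\mu^*$. Each $z(s)$ is a cluster point of $(\mu^t)$, and hence so is $\mu^*$.

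Suppose that $\|\mu^t-\mu^*\|>2\varepsilon$ infinitely often. Choose $\delta\in(0,\varepsilon)$ so that the closed $\delta$-ball about $\mu^*$ lies in $D^*$ and solutions starting there stay within $\varepsilon$ of $\mu^*$. There are times $b_n\ge a_n\to\infty$ such that $y$ jumps out of $B(\mu^*,\delta)$ at $a_n$, stays outside it on $[a_n,b_n]$, and satisfies $\|y(b_n)-\mu^*\|>2\varepsilon$.

A corresponding limit $z$ starts at distance $\delta$ from $\mu^*$. It therefore stays within $\varepsilon$ of $\mu^*$, and it lies in $B(\mu^*,\delta)$ at some time $T$. For large $n$ in the subsequence, the first fact forces $b_n>a_n+T$ and the second forces $b_n<a_n+T$. This contradiction proves the first assertion.

**Theorem 2.** *Fix $k$, assume (1) and Assumption 1, and let $\mu^*$ be asymptotically stable for $\tilde\theta$. Almost surely, if the LVQ iterates are bounded and visit a compact subset of $D^*$ infinitely often, they converge to $\mu^*$.*

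**Example 1 (the limit need not be optimal).** Let $S=[-1,5]$ and $\phi''(u)=\min(|u|,1)$, which satisfies MB's assumption, and let $\alpha_t\le1$. Give mass $1/4$ to each of $-1,0,1$, and mass $2^{-j-2}$ to $x_j=4+3^{-j}$ for $j\ge1$. Let $c=0$ at $0,x_1,x_2$ and $c=1$ elsewhere. The Bayes error is zero.

Take $k\ge5$, with $\ell_1=\ell_2=0$ and all other labels equal to $1$. Start in the compact set

$$K=\{\mu:\ \mu_h=x_h\text{ for }h\le k-2,\quad \mu_{k-1}\in[4,x_{k-1}],\quad \mu_k=0\}.$$

The divergence is at most $2$ within $[-1,1]$, equals $(x-m)^2/2$ within $[4,5]$, and is at least $9/2$ between these intervals. So on a small box $U$ around $K$ the winners do not change:

- prototype $h\le k-2$ wins only $x_h$;
- prototype $k-1$ wins the $x_j$ with $j\ge k-1$;
- prototype $k$ wins $-1$, $0$ and $1$.

The iterates never leave $K$. The first $k-2$ prototypes sit on their only samples, the next moves by convex combinations within $[4,x_{k-1}]$, and the last is fixed because $\phi''(0)=0$.

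On $U$ the mean equation is

$$\dot z_h=p_h(m_h-z_h)\quad(h<k),\qquad \dot z_k=-\tfrac14|z_k|z_k,$$

where $p_h>0$ and $m_h$ are the mass and mean of cell $h$. Each coordinate moves monotonically to its limit. Thus $\mu^*=(m_1,\dots,m_{k-1},0)$ is asymptotically stable and $K\subset D^*$. MB's conditions on initialization, recurrence and boundedness hold on every path, and each label is even the majority class of its cell.

Nevertheless, the point $0$ is always misclassified. The error is $1/4$ at every time and at $\mu^*$, for every $k\ge5$. The same labels achieve error zero if the two prototypes labeled $0$ are placed at $0,x_2$ and the others at $-1,1,x_3,\dots,x_{k-2}$. So $\mu^*$ does not solve Problem 2.

MB give no rule for increasing $k$ during a run. If new prototypes labeled $1$ are inserted in $[4,x_3]$, they stay there and the error remains $1/4$. This can be done at any rate, including one with $k_t\to\infty$ and $k_t^2\log t/t\to0$, as their theorem requires.

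## 5. INITIALIZATION, VARIANTS, AND PRACTICAL IMPLICATIONS

Theorem 1 remains true if the recursion may leave $S^k$ and is halted when it does. Set $\Theta=0$ and $J=-1$ outside $S^k$. By (6), the right side of (5) is at least $J(\mu)-\|\theta(\mu)\|^2/(2L)\ge-1$. So (5) holds for the exiting step too, and Steps 2–4 apply as before to the paths that never halt.

Exits are often impossible. Suppose $S=[a,b]^d$, $\phi(x)=\sum_i\psi(x_i)$ and $\alpha_t\psi''\le1$ on $[a,b]$. Then each updated coordinate is a convex combination of its old value and that of the sample. For $a>0$, this covers the generalized Kullback–Leibler divergence with $\alpha_t\le a$ and the Itakura–Saito divergence with $\alpha_t\le a^2$. Both satisfy Assumption 1 on such a box. On the whole open orthant they satisfy neither it nor MB's assumption, since $g(x,m)$ is unbounded as $m\to0$.

In Example 1, the initialization keeps the distortion from tending to zero as $k$ grows. A standard plug-in argument (Devroye et al., 1996, Chapter 2) gives a correct replacement for the optimality claim: *along any sequence of codebooks with $J\to0$, labeled by the more probable class in each cell, the error tends to the Bayes error.*

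To see this, let $q_n(X)$ be the winning prototype in the $n$th codebook. The function $d_\phi(x,\cdot)$ is continuous, positive away from $x$, and increasing along rays from $x$. So $J\to0$ forces $q_n(X)\to X$ in probability. Put $\eta(x)=\mathbb E[2c-1\mid X=x]$, and let $f$ be bounded and continuous. The majority labels do at least as well as the rule $\mathbb 1_{[f(q_n(X))>0]}$, which is constant on cells. That rule's excess error is the integral of $|\eta(X)|$ over the event where it differs from $\mathbb 1_{[\eta(X)>0]}$, and so is at most

$$\mathbb E|\eta(X)-f(q_n(X))|\longrightarrow\mathbb E|\eta(X)-f(X)|.$$

The limit can be made arbitrarily small, because bounded continuous functions are dense in $L^1$.

## 6. CONCLUSION

Convergence of stochastic VQ with a Bregman divergence follows from the upper bound (5) and the length estimate (8). These confine the cluster points to the set $Z$, and a domain of attraction contains at most one point of $Z$. For LVQ, convergence to a stable equilibrium holds under the stated recurrence condition, but optimality of the limit requires further hypotheses, such as vanishing distortion with majority labels.
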